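# Beam Search is Not Enough Either: Exact Gaps in Utility-Fairness Trade-offs on Long Random Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Kash and Ohannessian showed that ranking by scores can miss the best trade-off between utility and per-query group fairness, and proposed beam search as a remedy. We determine how far this remedy goes on long queries. We take $m$ i.i.d. documents with positive continuous relevance densities, DCG weights, a fixed trade-off level and a beam width that grows with $m$. When the two groups have the same relevance distribution, the optimality gap of beam search follows an arccosine law on the scale $1/m$. At subexponential widths, it is asymptotically between $3/2$ and $2$ times the gap of simply sorting by relevance. When the groups differ, there are instances on which the gap at width $2^{(1-\varepsilon)m}$ exceeds that of a deterministic score by an unbounded factor. On the positive side, in both cases the better of two explicit sorts is exactly optimal with probability tending to one.

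## 1 Introduction

A ranking system that trades utility against fairness must decide when to make the trade. It can build it into a score computed separately for each document, or it can re-rank once the whole query is known. Singh, Kash and Ohannessian [1] proved that the first option can be suboptimal, because unfairness does not decompose over documents. For the second, they proposed *Beam Trade-off Search*, which builds a ranking from the top and keeps the $B$ best prefixes. On their eight-document synthetic queries, it came close to exhaustive search with $B=4$.

This leaves open how the width must grow with the query size $m$. The difficulty is that **beam search is itself a form of scoring**. It scores prefixes, and a prefix does not know which group the complete ranking will favor.

After fixing an i.i.d. model with DCG weights and a constant trade-off level in Section 2, **we introduce the commitment depth** in Section 3. This is the depth, of order $\log B$, at which the beam discards all but one arrangement of the first few positions. In Section 4, we use it to compute asymptotic gaps exactly. When the groups have the same relevance density, **beam search of any growing subexponential width does worse than ignoring fairness**. For some other densities, **it needs width $2^{(1-\varepsilon)m}$ to match a deterministic score**. Since width $2^m$ prunes nothing, the leading constant in this exponent is optimal. Section 5 shows that two sorts avoid these losses.

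### 1.1 Related Work

The closest work is [1], from which we take the objective and the algorithm. Its theorems concern scoring, and its evidence for beam search is experimental. The underlying greedy merging of sorted groups appears in [2].

Legrand and Maillard [3] give precise width-dependent asymptotics for beam search at subexponential widths, on a tree with independent Gaussian increments. Our paths all share the same $m$ documents, and the objective is not additive. Other studies concern neural decoding, where wider beams can hurt [4] and imperfect reward models limit performance [5, 6]. Here every prefix is evaluated exactly. We know of no earlier analysis of the gap of the algorithm in [1].

Maximizing a linearized fairness objective by sorting is standard (see, e.g., [7]). The arccosine comes from Sheppard's formula [8].

## 2 Problem Setting

**Queries.** A query has $m$ i.i.d. documents. Each belongs to group $a$ with probability $p\in(0,1)$ and to group $b$ with probability $q=1-p$. Its relevance then has density $f_a$ or $f_b$, both continuous and positive on $[0,1]$. We number the documents so that $r_1>\dots>r_m$, and write $n_a,n_b$ for the group sizes in the query. The weights are $w_i=1/\log_2(i+1)$. Only Section 4.3 departs from these assumptions.

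**Trade-offs.** Fix $\alpha\in(0,1)$. Put $e_d=r_d/n_a$ for $d$ in group $a$, and $e_d=-r_d/n_b$ for $d$ in group $b$. If a group is absent, put $e_d=0$. A *prefix* $\nu$ is a list of $t\le m$ distinct documents. Its signed disparity and trade-off are
$$
D(\nu)=\sum_{i\le t}w_ie_{\nu(i)},\qquad 
\mathcal T(\nu)=\alpha\sum_{i\le t}w_ir_{\nu(i)}-(1-\alpha)|D(\nu)|.
$$
For $t=m$, this is the objective of [1], with group sizes counted in the query as in its proofs. For $t<m$, we read its "truncated" trade-off literally, so the sums stop at $t$ and the normalization is unchanged. We write $\sigma|_t$ for the first $t$ positions of $\sigma$. A ranking procedure has
$$
\mathsf{Gap}(\sigma)=\mathbf E\big[\max_{\sigma'}\mathcal T(\sigma')-\mathcal T(\sigma)\big],
$$
where the maximum is over all $m!$ rankings.

**Scoring.** A scoring function gives each document an independent random score, whose law may depend on its relevance, its group, $m$, $\alpha$ and the instance. Documents are sorted by score, with ties broken uniformly. Deterministic scores and Plackett-Luce models are special cases.

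**Beam Search.** A *merge* is a prefix that takes from each group its most relevant documents, in decreasing order. At each step, beam search extends every retained merge by one document in all possible ways. It keeps the $B$ resulting merges with the largest $\mathcal T$, or all of them if there are fewer, breaking ties arbitrarily. It outputs the best retained ranking, $\sigma^B$. The greedy approach is $B=1$.

## 3 Commitment Depth

For $s\in\{-1,0,+1\}$, define
$$
y^s_d=r_d-s\,\frac{1-\alpha}{\alpha}\,e_d,\qquad L_s(\nu)=\alpha\sum_{i\le t}w_iy^s_{\nu(i)},
$$
so that $\mathcal T=\min(L_+,L_-)$. Let $\sigma^s$ sort by decreasing $y^s$. Thus $\sigma^0$ sorts by relevance, $\sigma^+$ corrects an advantage of group $a$, and $\sigma^-$ corrects an advantage of group $b$. The beam has to choose between the two corrections, and the following definition says when it does so.

Let $f=pf_a+qf_b$, and define the quantile $R(u)$ by $\int_{R(u)}^1f=u$. The share of group $a$ at this quantile is $\bar p(u)=pf_a(R(u))/f(R(u))$. With $H$ the binary entropy in bits, put $h(\tau)=\int_0^\tau H(\bar p(u))\,du$.

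**Definition 1 (Commitment Depth).** Widths $B=B_m$ have *rate* $\beta\in[0,\infty)$ if $B\to\infty$ and $(\log_2B)/m\to\beta$. Their *commitment depth* and its limiting fraction are
$$
t^*=m\,h^{-1}\!\big(\min\{(\log_2B)/m,\ h(1)\}\big),\qquad \tau=\lim_{m\to\infty}t^*/m .
$$

We also need the cost of choosing badly. Put $\lambda_a=pf_a(1)$, $\lambda_b=qf_b(1)$, $\lambda=\lambda_a+\lambda_b$ and $\theta=(1-\alpha)/(\alpha pq)$. Let $W(x)=\mathbf E[w_1+\dots+w_\Pi]$, where $\Pi$ is Poisson with mean $x$. For $s=\pm1$, define
$$
\phi_+(\eta)=\frac{\lambda_a}{\lambda}W(\lambda_b\eta),\qquad 
\phi_-(\eta)=\frac{\lambda_b}{\lambda}W(\lambda_a\eta),
$$
$$
\kappa_s=\alpha\int_0^\theta\phi_s(\eta)\,d\eta,\qquad 
K_s=\kappa_s-\kappa_{-s}+2\alpha\theta\,\phi_{-s}(\theta).
$$
When $\sigma^s$ is the right correction, $\kappa_s/m$ turns out to be the cost of making no correction, and $K_s/m$ the cost of making the opposite one. Write $\kappa=(\kappa_++\kappa_-)/2$ and $K=(K_++K_-)/2$.

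## 4 Suboptimality of Beam Search

### 4.1 Identically Distributed Groups

We start with relevance independent of group, so that disparity arises only by chance. Here $\tau=\min\{1,\beta/H(p)\}$. For $r$ with density $f$, let
$$
\rho(\tau)=\operatorname{Corr}\big(r\,\mathbf 1\{r\ge R(\tau)\},\ r\big),\qquad\rho(0)=0.
$$

**Theorem 1 (Arccosine Law).** *Let $f_a=f_b$, and let the widths have rate $\beta$. As $m\to\infty$:*

*(a) $\displaystyle m\,\mathsf{Gap}(\sigma^B)\to\frac K\pi\arccos\rho(\tau)$.*

*(b) $m\,\mathsf{Gap}(\sigma^0)\to\kappa$, and every sequence of scoring functions has $\liminf m\,\mathsf{Gap}\ge\kappa$.*

*Moreover, $3\kappa<K\le4\kappa$, and $K/\kappa\to4$ as $\alpha\to1$.*

All proofs are in Appendix A. The intuition is as follows. Under DCG, almost all of the attainable improvement comes from rearranging the first few positions, where the weights fall fastest. The direction in which to rearrange them is decided by the whole list. Meanwhile, shuffling nearby documents further down costs almost nothing and produces exponentially many nearly equal prefixes. At depth $t^*$ these fill the beam, and they all correct the disparity seen so far. The beam therefore pays whenever that disparity and the final one have opposite signs.

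**Corollary 1.** *Let $f_a=f_b$. If $B\to\infty$ and $B=2^{o(m)}$, then*
$$
\frac{\mathsf{Gap}(\sigma^B)}{\mathsf{Gap}(\sigma^0)}\to\frac K{2\kappa}\in\Big(\frac32,\,2\Big].
$$
*For uniform relevances and $p=1/2$, the limiting ratio exceeds $1$ at every rate $\beta\le1/12$, for every $\alpha\in(0,1)$.*

### 4.2 Groups with Different Means

When the mean relevances differ, the final sign is predictable, but the top of the list may point the other way. This can happen when the group with the lower mean has the heavier upper tail. Put
$$
\mu(\tau)=\int_{R(\tau)}^1r\,\big(f_a(r)-f_b(r)\big)\,dr.
$$
Let $s(\tau)$ be the sign of $\mu(\tau)$ for $\tau>0$, and let $s(0)$ be the sign of $f_a(1)-f_b(1)$.

**Theorem 2 (All-or-Nothing Law).** *Let the widths have rate $\beta$, and suppose that $s=s(1)$ and $s(\tau)$ are nonzero. Then*
$$
m\,\mathsf{Gap}(\sigma^B)\to K_s\,\mathbf 1\{s(\tau)\ne s\},\qquad m\,\mathsf{Gap}(\sigma^0)\to\kappa_s<K_s.
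$$
*The deterministic score obtained from $y^s$ by replacing $n_a,n_b$ with $pm,qm$ has gap $o(1/m)$.*

**Corollary 2 (Nearly Exhaustive Width).** *For every $\varepsilon\in(0,1)$, there is an instance with $p=1/2$ on which, for every $\alpha\in(0,1)$, a deterministic score has gap $o(1/m)$, while beam search at any rate $\beta\le1-\varepsilon$ has gap $(K_-+o(1))/m$, with $K_->0$.*

### 4.3 Finitely Many Document Types

The preceding gaps have order $1/m$ because near-ties in relevance involve few documents. With graded relevance, the loss can be much larger. The next example also covers greedy search and small fixed widths.

Draw the (relevance, group) types $(1,a)$, $(\frac12,a)$, $(\frac12,b)$, $(0,a)$ with probabilities $\frac1{20},\frac1{20},\frac12,\frac25$. Within a query, fix any order among documents of the same type.

**Theorem 3.** *Use DCG weights or the linear weights $w_i=1-(i-1)/m$, and fix $\alpha\in(0,1)$. With probability $1-e^{-\Omega(m)}$, scoring the types in the listed order is exactly optimal, while beam search of every width $1\le B\le2^{m/200}$ falls short by at least*
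$$
\frac{1-\alpha}{30}\big(w_{\lceil0.08m\rceil}-w_{\lfloor0.09m\rfloor}\big).
$$

This is $\Omega(1/\log^2m)$ for DCG and $\Omega(1)$ for linear weights.

## 5 An Alternative to Beam Search

The beam spends its capacity on variations of one correction. It is better to keep one ranking for each correction and to choose at the end.

**Proposition 1 (Two Sorts).** *Suppose that $f_a=f_b$ or $\mu(1)\neq0$. Return whichever of $\sigma^+,\sigma^-$ has the larger $\mathcal T$. This takes $O(m\log m)$ time, is exactly optimal with probability tending to one, and has gap $o(1/m)$.*

## 6 Conclusion and Limitations

For identically distributed groups, the three approaches are strictly ordered. Two sorts have gap $o(1/m)$, the best score has gap about $\kappa/m$, and a growing subexponential beam has gap about $K/(2m)$. **Post-processing does improve on scoring here, but pruning by the truncated trade-off more than cancels the improvement.**

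Our results are asymptotic, and convergence may be slow because DCG weights decay logarithmically. They do not contradict the short-query experiments of [1]. Theorems 1 and 2 require $B\to\infty$, and none of our results covers $\alpha$ shrinking with $m$. The lower bounds on beam search concern the rule in Section 2, and do not cover variants with lookahead or a different prefix normalization.

## Appendix A: Proofs

### A.1 Preliminaries

"Whp" means with probability tending to one. Constants may depend on the instance and on $\alpha$.

We work on the event $n_a\ge pm/2$, $n_b\ge qm/2$. Its complement has probability $e^{-\Omega(m)}$ and contributes $o(1/m)$ to every gap, since $|\mathcal T|\le m$. On this event, $|y^s_d-r_d|\le\Lambda/m$ with $\Lambda=2\theta$, and each $\sigma^s$ is a merge for $m>\Lambda$. Almost surely, $y^s$ has no ties.

The variables $u_i=\int_{r_i}^1f$ are uniform order statistics. Jointly, they have the law of $(E_1+\dots+E_i)/(E_1+\dots+E_{m+1})$, for i.i.d. exponentials $E_j$. Let $\xi_i$ indicate that document $i$ is in group $a$. Given the relevances, the $\xi_i$ are independent with means $\bar p(u_i)$.

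Let $\mathrm{Top}_i(\nu)$ be the set of the first $i$ documents of $\nu$, and let $x_i(\nu)$ count those in group $a$. Put $v_i=w_i-w_{i+1}$, which decreases and has order $1/(i\log^2(i+1))$. For $s=\pm1$, define
$$
g^s_i(\nu)=\alpha m\Big(\sum_{d\in\mathrm{Top}_i(\sigma^s)}y^s_d-\sum_{d\in\mathrm{Top}_i(\nu)}y^s_d\Big)\ge0.
$$
Summation by parts gives the *deficit* of a prefix of length $t$:
$$
\delta_s(\nu):=m\big(L_s(\sigma^s|_t)-L_s(\nu)\big)=\sum_{i<t}v_ig^s_i(\nu)+w_tg^s_t(\nu).\tag{1}
$$
In particular, $\delta_s\ge v_ig_i^s$ for all $i\le t$. Since $L_s\ge\mathcal T$, prefixes of equal length satisfy
$$
\mathcal T(\nu')\ge\mathcal T(\nu)=L_s(\nu)\quad\Longrightarrow\quad\delta_s(\nu')\le\delta_s(\nu).\tag{2}
$$

### A.2 Reduction to the Top of the List

**Lemma 1 (Corridor).** *For all $B$ and $i$, the count $x_i(\sigma^B)$ lies between $x_i(\sigma^+)$ and $x_i(\sigma^-)$.*

*Proof.* Let $x_i'$ be the median of the three counts. Minima and maxima preserve the property of having increments in $\{0,1\}$. Also $x'_0=0$ and $x'_m=n_a$, so $x'$ defines a merge $\sigma'$.

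On merges, $g^s_i$ is a convex function of $x_i$, because each group is sorted by $y^s$. Its only zero is at $x_i(\sigma^s)$. For both signs, $x_i'$ lies between $x_i(\sigma^B)$ and $x_i(\sigma^s)$. Hence $g_i^s(\sigma')\le g_i^s(\sigma^B)$, strictly if $x_i'\ne x_i(\sigma^B)$.

By (1), $\mathcal T(\sigma'|_t)>\mathcal T(\sigma^B|_t)$ whenever these prefixes differ. Every prefix of $\sigma^B$ is retained, so by induction every prefix of $\sigma'$ is too. As $\sigma^B$ is the best retained ranking, $\sigma'=\sigma^B$. ∎

Call a merge $\nu$ *$M$-local* if, for each $i$, every document $d\in\mathrm{Top}_i(\nu)\,\triangle\,\{1,\dots,i\}$ satisfies $|r_d-r_i|\le M/m$.

The sorts $\sigma^\pm$ are $2\Lambda$-local, since they invert only pairs whose relevances differ by at most $2\Lambda/m$. By Lemma 1, $\mathrm{Top}_i(\sigma^B)$ contains the intersection of the two sets $\mathrm{Top}_i(\sigma^\pm)$ and lies in their union. Thus $\sigma^B$ is also $2\Lambda$-local.

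**Lemma 2 (Local Merges).** *Fix $M\ge2\Lambda$. There are random variables $Z_k$, $k\geq 0$, such that for every $M$-local merge and both signs, the terms of (1) with index above $k$ sum to at most $Z_k$. The quantity $\sup_m\mathbf EZ_k^2$ is finite and tends to zero as $k\to\infty$.*

*Proof.* Let $N_i$ count the documents with $|r_d-r_i|\le M/m$. The two sets defining $g_i^s$ differ only among these documents, whose scores span at most $3M/m$. So $g_i^s\le3MN_i$, and we may take
$$
Z_k=3M\Big(\sum_{k<i\le m}v_iN_i+\max_{k<i\le m}w_iN_i\Big).
$$

Put $C=M\max f$. If $N_i\ge2j$, then $u_{i+j}-u_i$ or $u_i-u_{i-j}$ is at most $C/m$. Each has the law of $u_j$, so
$$
\Pr(N_i\ge2j)\le2\binom mj(C/m)^j\le2C^j/j!.
$$
Hence $\mathbf E\,2^{\zeta N_i}\le C_\zeta$ for every $\zeta>0$, uniformly in $i$ and $m$. The sum in $Z_k$ therefore has $L^2$ norm $O(w_{k+1})$.

For the maximum, fix $\eta>0$ and take $\zeta=4/\eta$. For $x\ge\eta$,
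$$
\Pr\big(\max_{i>k}w_iN_i>x\big)\le C_\zeta\sum_{i>k}(i+1)^{-\zeta x}\le\frac{C_\zeta\,2^{-2x/\eta}}{k+1}.
$$
Its second moment is thus at most $\eta^2+O_\eta(1/(k+1))$, and $\eta$ is arbitrary. ∎

Write $D_t=D(\sigma^0|_t)$. Since $2(1-\alpha)D=L_--L_+$, every $M$-local merge of length $t$ satisfies
$$
m\,|D(\nu)-D_t|\le Z_0/(1-\alpha).\tag{3}
$$

**Lemma 3 (Top of the List).** *Let $s=\pm1$.*

*(a) For fixed $k$, the first $k+1$ documents of $\sigma^s$ have indices $O_P(1)$. Their values $my^s$ are separated by at least some $\gamma_k$ with $1/\gamma_k=O_P(1)$. Replacing $n_a,n_b$ by $pm,qm$ changes all values $my_d^s$ uniformly by $o_P(1)$, and whp leaves the first $k$ positions unchanged.*

*(b) $\mathbf E\,\delta_s(\sigma^0)\to\kappa_s$ and $\mathbf E\,\delta_s(\sigma^{-s})\to K_s$.*

*Proof.* By the exponential representation, any fixed number of initial points $m(1-r_i)$, with their groups, converge in law to the initial points of two superposed independent Poisson processes on $[0,\infty)$. The rates are $\lambda_a$ and $\lambda_b$. In the limit, passing to $m(1-y^s)$ shifts group $a$ by $s\theta q$ and group $b$ by $-s\theta p$. The shifted points are almost surely distinct. Locality bounds the indices in (a) by $k+1+N_{k+1}$. Together with $n_a/m\to p$, this proves (a).

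In the limiting process, shift group $b$ by $-\eta$, and let $Y_i(\eta)$ count its members among the first $i$ points. The negative of the sum of these $i$ points is piecewise linear in $\eta$, with derivative $Y_i(\eta)$. Consequently, $g_i^s(\sigma^{s'})$ converges in law to
$$
\alpha\int_{s'\theta}^{s\theta}\big(Y_i(\eta)-Y_i(s'\theta)\big)\,d\eta.\tag{4}
$$
Lemma 2 lets us take expectations and sum against $v_i$.

For $\eta\ge0$, the list begins with a Poisson number $\Pi$, of mean $\lambda_b\eta$, of points from group $b$. Each later point belongs to $b$ independently with probability $\lambda_b/\lambda$. Hence
$$
\mathbf E[Y_i(\eta)-Y_i(0)]=(\lambda_a/\lambda)\,\mathbf E\min(\Pi,i).
$$
Since $\sum_iv_i\min(\Pi,i)=w_1+\dots+w_\Pi$, we get $\sum_iv_i\mathbf E[Y_i(\eta)-Y_i(0)]=\phi_+(\eta)$. Symmetrically, this sum is $-\phi_-(-\eta)$ for $\eta\le0$. Substituting in (4) with $s'=0$ and $s'=-s$ gives (b). ∎

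### A.3 Locating the Commitment

Note that $t^*\to\infty$. For small $\varepsilon>0$, put
$$
t^-=\lfloor(1-\varepsilon)t^*\rfloor,\qquad t^+=\min\{m,\lceil(1+\varepsilon)t^*\rceil\},\qquad\Gamma=(t^*)^{1/4}.
$$
Let $S^*$ and $S$ be the signs of $D_{\lfloor t^*\rfloor}$ and $D_m$.

**Lemma 4 (Signs).** *Under the hypotheses of Theorem 1 or 2, whp $m|D_m|>\Gamma$, and*
$$
\lim_{\varepsilon\to0}\liminf_{m\to\infty}\Pr\big(mS^*D_t>\Gamma\text{ for all }t^-\le t\le t^+\big)=1.\tag{5}
$$
*Under Theorem 2, whp $S=s(1)$ and $S^*=s(\tau)$. Under Theorem 1, fix $n$ and condition on all relevances and on $\xi_1,\dots,\xi_n$. For each sign $s$, the conditional probabilities of $\{S=s\}$ and $\{S=s,\,S^*=-s\}$ converge in probability to $\frac12$ and $\frac1{2\pi}\arccos\rho(\tau)$.*

*Proof.* We use $\max_i|r_i-R(i/m)|=o_P(1)$ and $t^{-1}\sum_{i\le t}(w_i/w_t-1)^2\to0$.

Suppose first that $f_a=f_b$. Put $A_t=\sum_{i\le t}w_ir_i$. Then $mD_t=m^2X_t/(n_an_b)$, where
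$$
X_t=\sum_{i\le t}w_ir_i\Big(\xi_i-\frac{n_a}m\Big)=\sum_{i\le m}\Big(w_ir_i\mathbf 1\{i\le t\}-\frac{A_t}m\Big)(\xi_i-p).
$$
Given the relevances, the last sum has independent terms with coefficients bounded by $1$. For $t\le t'$, the conditional covariance is
$$
\operatorname{Cov}(X_t,X_{t'})=pq\Big(\sum_{i\le t}w_i^2r_i^2-\frac{A_tA_{t'}}m\Big).
$$

At $t=\lfloor t^*\rfloor$, the ratios $A_t/(tw_t)$ and $\sum_{i\le t}w_i^2r_i^2/(tw_t^2)$ converge in probability to the averages of $R$ and $R^2$ on $[0,\tau]$. Both averages are read as $1$ if $\tau=0$. The same holds at $t=m$, with $[0,1]$. At both depths, the variance is therefore asymptotic to a positive constant times $tw_t^2$, which is much larger than $\Gamma^2$.

If $\tau>0$, then $w_{\lfloor t^*\rfloor}/w_m\to1$ and the correlation tends to $\rho(\tau)$. If $\tau=0$, its square is $O_P\big(t^*w_{\lfloor t^*\rfloor}^2/(mw_m^2)\big)=o_P(1)$. The Lindeberg central limit theorem gives a Gaussian limit for the standardized pair, unaffected by fixing $n$ terms. For standard jointly Gaussian variables with correlation $\rho$, the probability that the first is positive and the second negative is $\arccos(\rho)/(2\pi)$ [8]. This gives the stated probabilities.

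By Kolmogorov's maximal inequality and $n_a/m-p=O_P(m^{-1/2})$, the oscillation of $X_t$ on $[t^-,t^+]$ is $O_P(\sqrt{\varepsilon t^*}\,w_{\lfloor t^*\rfloor})$, with constants independent of $\varepsilon$ as $m\to\infty$. This proves (5).

Under Theorem 2, Chebyshev's inequality gives, at $t=\lfloor t^*\rfloor$,
$$
\frac{mD_t}{tw_t}\to\frac1\tau\int_0^\tau R(u)\Big(\frac{\bar p(u)}p-\frac{1-\bar p(u)}q\Big)du=\frac{\mu(\tau)}\tau
$$
in probability. For $\tau=0$ the limit is $(f_a(1)-f_b(1))/\lambda$, and at $t=m$ it is $\mu(1)$. These limits are nonzero. On $[t^-,t^+]$, the quantity $mD_t$ varies by only $O(\varepsilon t^*w_{\lfloor t^*\rfloor})$, and the claims follow. ∎

**Lemma 5 (Counting).** *Fix $\varepsilon\in(0,1/2)$.*

*(a) Whp, for every $t\le t^-$, at most $B$ merges of length $t$ have $\min(\delta_+,\delta_-)\le\Gamma$.*

*(b) If $(1+\varepsilon)\tau<1$, there is a constant $M\ge2\Lambda$ such that whp, for each sign $s$, more than $B$ merges of length $t^+$ are $M$-local and agree with $\sigma^s$ in the first $\lfloor\sqrt{t^*}\rfloor$ positions.*

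*Proof.* Let $H_0=\min_uH(\bar p(u))>0$. Definition 1 gives
$$
m\,h(t^-/m)\le\log_2B-\varepsilon H_0t^*,\qquad m\,h(t^+/m)\ge\log_2B+\varepsilon H_0t^*,\tag{6}
$$
the second for large $m$ under the hypothesis of (b). Uniformly for $i\le\min(m,3t^*)$, the exponential representation and Kolmogorov's inequality give
$$
mu_i=i+o_P(t^*),\qquad x_i(\sigma^0)=\sum_{j\le i}\bar p(j/m)+o_P(t^*).\tag{7}
$$
We also use $\ell H(j/\ell)-\log_2(\ell+1)\le\log_2\binom\ell j\le\ell H(j/\ell)$.

(a) Fix a small $\eta>0$. Suppose that $z=|x_i(\nu)-x_i(\sigma^0)|\ge2\eta t^*$ for some $i\le t$. Then $\mathrm{Top}_i(\nu)$ exchanges $z$ documents of $\{1,\dots,i\}$ for later ones, at least $z/2$ of which have index at least $i+\eta t^*$. By (7), each of these has relevance at most $r_i-c\eta t^*/m$, for a constant $c>0$. Thus, for both signs,
$$
g_i^s(\nu)\ge\alpha z\,(c\eta t^*/2-2\Lambda),\qquad\delta_s(\nu)\ge v_ig_i^s(\nu)=\Omega(t^*/\log^2t^*)>\Gamma.
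$$
So whp every merge being counted has $|x_i(\nu)-\sum_{j\le i}\bar p(j/m)|\le3\eta t^*$ for all $i\le t$.

Cut its positions into blocks of length $\ell=\lceil\sqrt\eta\,t^*\rceil$. There are at most $\eta^{-1/2}$ complete blocks and fewer than $\ell$ remaining positions. In each complete block, the frequency of group $a$ is within $6\sqrt\eta$ of the average of $\bar p(j/m)$. A merge is determined by its sequence of groups. By the binomial bound and the uniform continuity of $H$ and $\bar p$, the binary logarithm of the count is at most
$$
m\,h(t^-/m)+\omega(\eta)t^*+o(t^*),
$$
where $\omega(\eta)\to0$ as $\eta\to0$. Choose $\omega(\eta)<\varepsilon H_0$ and apply (6).

(b) By the exponential representation, whp some $k\in[\sqrt{t^*},2\sqrt{t^*}]$ has $r_k-r_{k+1}>2\Lambda/m$. Then $\mathrm{Top}_k(\sigma^s)=\{1,\dots,k\}$.

Cut documents $1,\dots,t^+$ into blocks of constant length $\ell$. Call a complete block *narrow* if its relevances span at most $\ell^2/m$. By (7), the total span is $O(t^*/m)$ whp, so the other blocks contain $O(t^*/\ell)$ documents.

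Follow $\sigma^s$ for $k$ positions and $\sigma^0$ afterwards, but interleave the groups arbitrarily in each narrow block lying after $k$. All these merges are $M$-local for $M=\max(\ell^2,2\Lambda)$. A block with $j$ members of group $a$ offers $\binom\ell j\le 2^\ell$ choices.

Given the relevances, the counts $j$ in different blocks are independent, with standard deviations at most $\sqrt\ell$. By the binomial bound, uniform continuity and the law of large numbers, the binary logarithm of the number of merges is at least
$$
m\,h(t^+/m)-\omega'(\ell)t^*-o_P(t^*),
$$
where $\omega'(\ell)\to0$ as $\ell\to\infty$. Choose $\omega'(\ell)<\varepsilon H_0$ and apply (6). ∎

**Lemma 6 (Commitment).** *Under the hypotheses of Theorem 1 or 2, for each fixed $k$, whp $\sigma^B$ and $\sigma^{S^*}$ agree in their first $k$ positions.*

*Proof.* Fix a small $\varepsilon$. Take $M$ from Lemma 5(b) if $\tau<1$, and $M=2\Lambda$ otherwise. Assume the conclusions of Lemma 5, the bound $Z_0\le(1-\alpha)\Gamma$, and the event in (5). Their joint probability tends to one as $m\to\infty$ and then $\varepsilon\to0$.

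Let $\nu$ be an $M$-local merge of length at most $t^-$. By (2) and Lemma 2, every merge of the same length with at least its trade-off has $\min(\delta_+,\delta_-)\le\Gamma$. There are at most $B$ such merges, including $\nu$. By induction, *no $M$-local merge is pruned up to depth $t^-$*. At depths in $[t^-,t^+]$, (3) shows that every $M$-local merge has $\mathcal T=L_{S^*}$.

If $\tau=1$, then $t^+=m$ for large $m$. From depth $t^-$ onward, $\sigma^{S^*}|_t$ uniquely maximizes $L_{S^*}$ and hence $\mathcal T$. It is therefore retained and output.

If $\tau<1$, the family in Lemma 5(b) with $s=S^*$ does not fit in the beam. Some prefix $\nu$ of one of its members is therefore generated and pruned at a depth $t\in(t^-,t^+]$. Since $\sigma^B|_t$ is retained, (2) and Lemma 2 give
$$
\delta_{S^*}(\sigma^B|_t)\le\delta_{S^*}(\nu)\le Z_{\lfloor\sqrt{t^*}\rfloor}=o_P(1).
$$
A disagreement with $\sigma^{S^*}$ in the first $k$ positions would make the left side at least $\alpha v_k\gamma_k$. Lemma 3(a) excludes this whp. ∎

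### A.4 Proofs of Theorems 1 and 2 and Proposition 1

**The optimum.** By (3) and Lemma 4, whp all complete $2\Lambda$-local merges have $\mathcal T=L_S$. On this event, $\sigma^S$ is optimal, and every ranking satisfies
$$
m\big(\max\mathcal T-\mathcal T(\sigma)\big)\ge\delta_S(\sigma),\tag{8}
$$
with equality if it is $2\Lambda$-local. Even off this event, the left side for such a local ranking is at most $\max_s\delta_s(\sigma)\le Z_0$. Since $Z_0$ is bounded in $L^2$, every procedure with $2\Lambda$-local output has
$$
m\,\mathsf{Gap}(\sigma)=\mathbf E\,\delta_S(\sigma)+o(1).\tag{9}
$$
This argument uses only the sign at depth $m$. Taking $t^*=m$ in it proves Proposition 1.

**Beam search.** By Lemmas 2 and 6, $|\delta_S(\sigma^B)-\delta_S(\sigma^{S^*})|$ is always at most $Z_0$, and whp at most $Z_k$ for each fixed $k$. Letting $k\to\infty$ in (9) gives
$$
m\,\mathsf{Gap}(\sigma^B)=\sum_{s=\pm1}\mathbf E\big[\mathbf 1\{S=s,\,S^*=-s\}\,\delta_s(\sigma^{-s})\big]+o(1).\tag{10}
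$$

Under Theorem 2, the signs are whp constant, and Lemma 3(b) gives both limits. The inequality $K_s>\kappa_s$ holds because $\phi_{-s}$ is positive and increasing on $(0,\theta]$. The stated deterministic score gives a $2\Lambda$-local merge that whp agrees with $\sigma^S$ in any fixed number of initial positions. By (9) and Lemma 2, its gap is $o(1/m)$. This proves Theorem 2.

Now let $f_a=f_b$. By Lemmas 2 and 3(a), $\delta_s(\sigma^{-s})$ and $\delta_s(\sigma^0)$ can be approximated arbitrarily well in $L^1$, for large $m$, by uniformly bounded functions of a fixed number $n$ of initial documents. To do so, truncate (1), replace $n_a,n_b$ by $pm,qm$, use only documents $1,\dots,n$, and cap the value. Lemma 4 then factorizes the expectations in (9) and (10). With Lemma 3(b), this gives Theorem 1(a) and $m\,\mathsf{Gap}(\sigma^0)\to\kappa$.

**Other scoring functions.** Let $\sigma$ come from any sequence of scoring functions. We may pass to a subsequence attaining the lower limit, and assume that $m\,\mathsf{Gap}(\sigma)$ is bounded. By (8), $g_k^S(\sigma)=O_P(1)$ for fixed $k$. The first $k$ documents of $\sigma$ thus have $m(1-r_d)=O_P(1)$, and so have indices $O_P(1)$.

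Given $\eta>0$, choose $n$ such that, except with probability $\eta$, the first $k$ positions of $\sigma,\sigma^+,\sigma^-$ use only documents $1,\dots,n$. Put $G_s(\sigma)=\sum_{i\le k}v_ig^s_i(\sigma)$. Outside the exceptional event, and up to $o_P(1)$, it equals a function of these $n$ documents and their scoring noise.

The noise can be generated independently of the query, so conditioning on it does not affect Lemma 4. For every $C>0$, (8) therefore gives
$$
m\,\mathsf{Gap}(\sigma)\ge\tfrac12\,\mathbf E\big[\min(G_+(\sigma),C)+\min(G_-(\sigma),C)\big]-O(C\eta)-o(1).
$$
Since $y^++y^-=2r$, the sum $G_++G_-$ is minimized by $\sigma^0$. The bracket is therefore at least $\min(G_+(\sigma^0)+G_-(\sigma^0),C)$. Let $m\to\infty$, $\eta\to0$, $C\to\infty$ and $k\to\infty$, in that order. Lemmas 2 and 3(b) give the lower bound $\kappa$.

**The constants.** For $n\ge1$,
$$
nw_n\le w_1+\dots+w_n<2nw_n.
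$$
The right inequality is checked directly for $n\le4$. For $n\ge5$, it follows by induction from
$$
\frac{w_{n-1}}{w_n}\le1+\frac1{n\ln n}\le1+\frac1{2n-2}.
$$

Since $xW'(x)=\mathbf E[\Pi w_\Pi]$, with a zero term at $\Pi=0$, the function $\phi=\phi_++\phi_-$ satisfies $\phi(\eta)/2<\eta\phi'(\eta)\le\phi(\eta)$. Hence, for $0<\eta<\theta$,
$$
\phi(\theta)\,\eta/\theta\le\phi(\eta)<\phi(\theta)\sqrt{\eta/\theta}.
$$
Integrating gives $K/\kappa=2\theta\phi(\theta)/\int_0^\theta\phi\in(3,4]$. As $\alpha\to1$, we have $\theta\to0$. Since $\phi(0)=0<\phi'(0)$, the ratio tends to $4$. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* The first claim is the case $\rho(0)=0$. For uniform relevances and $p=1/2$, we have $\tau=\beta$ on $[0,1]$, and integration gives
$$
\rho(\beta)^2=\frac{\beta(6-9\beta+4\beta^2)^2}{12-24\beta+16\beta^2-3\beta^3}.
$$
This is at most $3\beta$ whenever $36-81\beta+63\beta^2-16\beta^3\ge0$, which holds for $\beta\le1/12$. At such rates $\rho\le1/2$, so the limit in Theorem 1(a) is at least $K/3>\kappa$. ∎

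*Proof of Corollary 2.* Choose a continuous $\psi$ equal to $1$ on $[\varepsilon/2,1]$, with $\int_0^1\psi=0$ and $\int_0^1r\psi(r)\,dr<0$. This is possible because $1$ and $r$ are linearly independent on $(0,\varepsilon/2)$.

Put $f_a=1+c\psi$ and $f_b=1-c\psi$, so that $R(u)=1-u$. For small $c>0$, these are positive densities and $h(1-\varepsilon/2)>1-\varepsilon$. Every rate $\beta\le1-\varepsilon$ then has $\tau<1-\varepsilon/2$. Thus $s(\tau)=+1$ while $s(1)=-1$, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 3

With probability $1-e^{-\Omega(m)}$, all four type counts are within $m/1000$ of their means. Assume this, let $m$ be large, and let $n$ count the type $(1,a)$. Equations (1) and (2) hold for either choice of weights.

The listed order is $\sigma^-$, and $\sigma^+$ exchanges its two middle types. For either sign, the values $\alpha y^s$ of these two types differ by
$$
c=\tfrac12(1-\alpha)(1/n_a+1/n_b)\ge2(1-\alpha)/m.
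$$

Under $\sigma^-$ with linear weights, the average of $w_ir$ is at most $0.16$ over group $a$ and at least $0.19$ over group $b$. With DCG, the corresponding bounds are $0.21w_m$ and $0.5w_m$. Thus $D(\sigma^-)<0$, and $\sigma^-$ is optimal.

Now consider a prefix that starts with all $n$ documents of relevance $1$ and has length at most $2.5n$. Its disparity is at least $nw_n(1/n_a-0.75/n_b)>0$. Its nonempty initial segments also have positive disparity. So $\mathcal T=L_+$ on all these prefixes, and $\sigma^+|_t$ is the unique best merge for $t\le2n$. In particular, $\sigma^+|_{2n}$ is retained.

Let $J=\lfloor\log_2B\rfloor+1$. Append to this prefix $J$ pairs, each consisting of types $(\frac12,a)$ and $(\frac12,b)$ in either order. This gives $2^J>B$ merges of length $2n+2J\le2.5n$. A prefix of one of them is pruned at some depth $t\in(2n,2n+2J]$, and its deficit $\delta_+$ is at most $mcJw_{2n}$.

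In a merge of length $t$, each member of group $a$ beyond the first $n$ adds at least $mc$ to $g_t^+$. By (1) and (2),
$$
mc\,w_t\big(x_t(\sigma^B)-n\big)\le\delta_+(\sigma^B|_t)\le mcJw_{2n}\le2mcJw_t.
$$
Hence $x_t(\sigma^B)\le n+2J\le0.062m$.

For $0.08m\le i\le0.09m$, we have $i<t$, so $\mathrm{Top}_i(\sigma^B)$ contains at least $0.018m$ members of group $b$. The set $\mathrm{Top}_i(\sigma^-)$ contains none. Therefore $g_i^-(\sigma^B)/m\ge0.018mc\ge(1-\alpha)/30$. The shortfall of $\sigma^B$ is at least $\delta_-(\sigma^B)/m$, and summing these terms of (1) gives the claim. ∎
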